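\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\vs}{\varsigma}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{The Second-Order Minimax Risk of Entropy Estimation under the Cs\"org\H{o}--R\'ev\'esz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the estimation of the entropy of a law on the real line whose quantile density satisfies $t(1-t)|q'(t)/q(t)|\le\vs$. This is the main hypothesis of Bouzebda, Elhattab, Keziou and Lounis. For every fixed $\vs>0$, we prove that the minimax mean squared error from $n$ independent observations is
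\[
\frac{\pi^2\vs^2}{3n}-\frac{\Lambda(\vs)}{n^{4/3}}+o(n^{-4/3}).
\]
If $\vs\le1$, then $\Lambda(\vs)=a_*(4\pi^2\vs^2/3)^{2/3}$, where $-a_*=-2.338\ldots$ is the first zero of the Airy function. If $\vs>1$, then $a_*$ is replaced by a larger number, given by an explicit eigenvalue problem. A spacings estimator without tuning parameters attains the first term. A biased correction of it, which uses $\vs$, attains both terms. No estimator whose bias is uniformly $o(n^{-2/3})$ gains any part of the second term.
\end{abstract}

\section{Introduction and estimation}

Let $X_1,\dots,X_n$ be independent copies of a real random variable $X$ with distribution function $F$, density $f$ and quantile function $Q$. Write $q:=Q'=1/f(Q)$ for the quantile density, and put $\ell:=\log q$. With $U$ uniform on $(0,1)$, the entropy of $F$ and the variance of its log-density are
\[
H(F):=-\int f\log f=\int_0^1\ell(t)\,dt,\qquad V(F):=\Var\log f(X)=\Var\ell(U).
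\]

\citet{V76} estimated $H(F)$ by substituting sample spacings for $q$. Variants are due to \citet{vE92}, \citet{C95} and \citet{WG99}; see \citet{BDGM} for a survey. \citet{BEKL} substituted a kernel estimator $\widehat q_n$, and protected the result from boundary effects by using
\begin{equation}\label{source}
\widehat H_{\varepsilon;n}:=\varepsilon\log\widehat q_n(\varepsilon)+\varepsilon\log\widehat q_n(1-\varepsilon)+\int_\varepsilon^{1-\varepsilon}\log\widehat q_n(t)\,dt .
\end{equation}
Their main assumption on $F$ is the condition of \citet{CR78}, namely $t(1-t)|\ell'(t)|\le\vs$. They state a Gaussian approximation whose variance is close to $V(F)$. In most of their simulations, \eqref{source} has a smaller mean squared error [MSE] than the spacings estimators. We ask how small the MSE of any estimator can be made, uniformly under their assumption.

The existing optimality theory for differential entropy concerns the leading term of the risk. \citet{HJWW} obtained minimax rates over Lipschitz balls. \citet{BSY} proved the local asymptotic minimax lower bound $V(F)/n$. They also showed that weighted nearest neighbour estimators have MSE $V(F)/n+o(1/n)$, uniformly over classes of bounded smooth densities under a moment condition. Such results do not distinguish between two efficient estimators.

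Second-order minimax theory does distinguish between them. \citet{L80} and \citet{B81} found the second term of the minimax risk for a bounded normal mean, and \citet{L82} developed the link with elliptic eigenvalue problems. Infinite-dimensional results include those of \citet{GL96} for the distribution function and of \citet{DGT} for a shift parameter. We know of no such expansion for differential entropy over a nonparametric class.

In this paper we obtain the first two terms of the minimax MSE over the Cs\"org\H{o}--R\'ev\'esz class, with exact constants. Two ideas come from the work of Levit and Bickel: the prior is the square of a ground state, and an efficient estimator is corrected by the logarithmic derivative of that ground state. To apply them here, we have to describe an infinite-dimensional class near its two hardest laws, where the constraint is active at every quantile. We also need an estimator whose MSE is $V(F)/n+o(n^{-4/3})$ uniformly, although the class contains unbounded densities and, for $\vs\ge2$, laws without a mean.

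That estimator uses spacings between the order statistics $X_{1;n}\le\dots\le X_{n;n}$ whose ranks, counted from the nearer end, are perfect squares. For $n\ge2$, let $1=r_1<\dots<r_k=n$ be the distinct elements of
\[
\{i^2,\ n+1-i^2:\ i\ge1,\ i^2\le(n+1)/2\},
\]
and let $m_j:=r_{j+1}-r_j$. With $\Psi$ the digamma function, set
\begin{equation}\label{base}
Y_j:=\log(X_{r_{j+1};n}-X_{r_j;n})-\Psi(m_j)+\Psi(n+1),\qquad
\widehat H_n:=\frac1{n-1}\sum_{j=1}^{k-1}m_jY_j .
\end{equation}
The digamma terms are the usual bias correction for the uniform law, as in \citet{WG99}.

Section \ref{main} states the results. Section \ref{est} constructs the estimator that attains the second term. Section \ref{concl} discusses the scope of the results, and Section \ref{proofs} contains all the proofs.

\section{Main results}\label{main}

Fix $\vs>0$. Let $\cF_\vs$ be the class of laws satisfying the following condition.
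\begin{enumerate}
\item[(Q)] $Q$ has a positive continuous derivative $q$ on $(0,1)$, the function $\ell=\log q$ is locally absolutely continuous, and $\alpha(t):=t(1-t)\ell'(t)$ satisfies $|\alpha|\le\vs$ almost everywhere.
\end{enumerate}
Put $s(t):=\log(t/(1-t))$ and $\nu(dt):=dt/(t(1-t))$. Condition (Q) says that $\ell$ is $\vs$-Lipschitz as a function of $s$, with slope $\alpha$. The class $\cF_1$ contains all log-concave densities, and Student's law with $d$ degrees of freedom belongs to $\cF_{1+1/d}$ [see \citet{LMW}].

Let $\cF_\vs^\circ\subset\cF_\vs$ consist of the laws with $\alpha\in C_c^\infty(0,1)$. For these laws $q$ is smooth, and it is constant near $0$ and near $1$. The class defined by conditions (Q.1)--(Q.4) of \citet{BEKL}, with the constant $\vs$ in (Q.2), therefore lies between $\cF_\vs^\circ$ and $\cF_\vs$.

For an estimator $T_n$, that is, a measurable function of the sample, let
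\[
\mathscr R(T_n):=\sup_{F\in\cF_\vs}\E_F\big(T_n-H(F)\big)^2 .
\]
The constants in our results are built from the functions
\begin{gather*}
b(t):=-t\log t-(1-t)\log(1-t),\\
\rho(t):=\frac{t\log t}{1-t}-\frac{(1-t)\log(1-t)}{t},\qquad \gamma(t):=1+\vs\rho(t).
\end{gather*}
Write $\gamma_\pm:=\max(\pm\gamma,0)$. Let $\mu(L)$ be the first Dirichlet eigenvalue of $-d^2/dz^2+z$ on $(0,L)$, and define
\begin{equation}\label{const}
V_*:=\frac{\pi^2\vs^2}{3},\qquad
\beta:=\frac3{\pi^2}\int_0^1\gamma_-\,b\,d\nu,\qquad
\Lambda=\Lambda(\vs):=(4V_*)^{2/3}\inf_{L>0}\{\mu(L)+\beta L\}.
\end{equation}
Finally, $-a_*=-2.33810\ldots$ denotes the largest zero of the Airy function $\Ai$.

\begin{theorem}\label{T1}
For every fixed $\vs>0$, as $n\to\infty$,
\[
\inf_{T_n}\mathscr R(T_n)=\frac{\pi^2\vs^2}{3n}-\frac{\Lambda(\vs)}{n^{4/3}}+o(n^{-4/3}).
\]
We have $\Lambda(\vs)=a_*(4V_*)^{2/3}$ if $\vs\le1$, and $\Lambda(\vs)>a_*(4V_*)^{2/3}$ if $\vs>1$. The same expansion holds over every class between $\cF^\circ_\vs$ and $\cF_\vs$.
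\end{theorem}

In particular, the lower bound applies to \eqref{source} with any kernel, bandwidth and trimming, including data-driven ones. The next result describes the estimator \eqref{base}, which does not depend on $\vs$.

\begin{theorem}\label{T2}
There is a constant $C$, depending only on $\vs$, such that for all $n\ge2$ and $F\in\cF_\vs$,
\[
\big|\E_F\widehat H_n-H(F)\big|\le\frac{C\log n}{n},\qquad
\Big|\E_F\big(\widehat H_n-H(F)\big)^2-\frac{V(F)}n\Big|\le\frac{C\log n}{n^{3/2}}.
\]
Moreover, $\mathscr R(\widehat H_n)=V_*/n+O(n^{-3/2}\log n)$.
\end{theorem}

Among estimators with small bias, this maximal risk cannot be improved at the order $n^{-4/3}$.

\begin{theorem}\label{T3}
If $\sup_{F\in\cF_\vs}|\E_FT_n-H(F)|=o(n^{-2/3})$, then $\mathscr R(T_n)\ge V_*/n-o(n^{-4/3})$.
\end{theorem}

\begin{remark}\rm
To match the minimax risk at sample size $n$, an estimator as in Theorem \ref{T3} needs at least $(\Lambda/V_*-o(1))n^{2/3}$ additional observations. For $\vs=1$ we have $V_*\approx3.29$, $\Lambda\approx13.03$ and $\Lambda/V_*\approx3.96$.
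\end{remark}

\begin{remark}\rm
The change at $\vs=1$ has the following origin. Up to location and scale, $V$ is maximal at the law with $q(t)=(t/(1-t))^\vs$ and at its mirror image. The least favourable perturbation for entropy replaces $f$ by a multiple of $f^{1-\theta}$. At the first of these laws, it changes $\alpha$ by $-\theta\vs\gamma$ to first order. If $\vs\le1$, then $\gamma>0$, so the constraint bounds $\theta$ on one side only. This leads to Airy's equation on a half-line. If $\vs>1$, the slopes in the two tails move in opposite directions. The parameter $\theta$ is then confined to an interval, and making room for that interval lowers $V$. This is the term $\beta L$ in \eqref{const}.
\end{remark}

\section{A second-order minimax estimator of entropy}\label{est}

We correct $\widehat H_n$ when the data suggest that $F$ is close to one of the two hardest laws. Closeness is measured by the functionals
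\[
x_w(F):=\int_0^1w\,(\vs-\alpha)\,d\nu\ \ge0,\qquad 0\le w\in C_c^\infty(0,1).
\]
With $t_j:=r_j/(n+1)$, we estimate them by
\[
\widehat x_w:=\vs\int_0^1w\,d\nu+\sum_{j=1}^{k-1}\big(w(t_{j+1})-w(t_j)\big)Y_j .
\]
Put
\[
A:=2\vs^2\int\gamma_+b\,d\nu,\qquad B:=2\vs^2\int\gamma_-b\,d\nu .
\]
We shall see that $A>B\ge0$, and that $B=0$ exactly when $\vs\le1$. \emph{When $\vs\le1$, the second coordinate and all objects attached to it ($\chi_2$, $B_0$, $w_2$, $\partial_2$) are omitted, here and in the proofs.}

For a smooth function $G$ on $\R^2$, let $\cD G:=G^2+2(\partial_1-\partial_2)G$.

\begin{lemma}\label{LG}
For every $\delta>0$ there is a smooth, compactly supported function $G$ such that
\begin{equation}\label{ric}
\cD G(z_1,z_2)\le Az_1+Bz_2-\Lambda+\delta\qquad\text{for all }z_1,z_2\ge0 .
\end{equation}
\end{lemma}

Fix $\delta>0$ and such a $G$. Choose $\kappa\in(0,1)$ with $\kappa(\Lambda+\sup|\cD G|)\le\delta$. Next choose $\chi_1,\chi_2\in C_c^\infty(0,1)$, with values in $[0,1]$ and supports in $\{\gamma>0\}$ and $\{\gamma<0\}$ respectively, such that
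\[
A_0:=2\vs^2\int\chi_1\gamma_+b\,d\nu\ge(1-\kappa)A,\qquad
B_0:=2\vs^2\int\chi_2\gamma_-b\,d\nu\ge(1-\kappa)B .
\]
Let $w_1:=2\vs\chi_1b/A_0$, $w_2:=2\vs\chi_2b/B_0$ and $\widehat z:=n^{1/3}(\widehat x_{w_1},\widehat x_{w_2})$. Let $\widehat z^{\,-}$ be the same statistic computed from $-X_1,\dots,-X_n$. The corrected estimator is
\[
\widetilde H_{n,\delta}:=\widehat H_n+n^{-2/3}\big\{G(\widehat z)+G(\widehat z^{\,-})\big\}.
\]

\begin{theorem}\label{T4}
For all fixed $\vs,\delta>0$,
\[
\limsup_{n\to\infty}n^{4/3}\big(\mathscr R(\widetilde H_{n,\delta})-V_*/n\big)\le-\Lambda+2\delta .
\]
\end{theorem}

\section{Concluding remarks and future works}\label{concl}

Over the class considered by \citet{BEKL}, the relative gain in maximal MSE that any estimator can achieve over \eqref{base} is at most $(\Lambda/V_*+o(1))n^{-1/3}$, and this gain is attained.

These statements are asymptotic, hold for fixed $\vs$, and concern the maximal risk. They do not rank estimators at a particular law or at a small sample size. The estimator $\widetilde H_{n,\delta}$ uses the value of $\vs$, and we have not determined how much of its gain survives uniformly over an interval of values of $\vs$. We also leave open the order of the remainder in Theorem \ref{T1}.

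\section{Proofs}\label{proofs}

Constants $C$, and those implied by $O(\cdot)$, may depend on $\vs$ and on fixed auxiliary quantities such as $w,G,L,\delta$. They never depend on $n$ or on $F\in\cF_\vs$. We write $O_2(a_n)$ for a random variable whose $L^2$ norm is at most $Ca_n$.

\subsection{Preliminaries}

\paragraph{The constants.}
The function $t\log t/(1-t)$ has derivative $(\log t+1-t)/(1-t)^2<0$, and it decreases from $0$ to $-1$. Hence $\rho$ decreases strictly from $1$ to $-1$, and $\beta=0$ if and only if $\vs\le1$. Since $\int b\,d\nu=\pi^2/3$ and $\rho(1-t)=-\rho(t)$,
\begin{equation}\label{AB}
B=2V_*\beta,\qquad A-B=2V_* .
\end{equation}
Let $\cE(L)$ be the first Dirichlet eigenvalue of $-4\,d^2/dz^2+Az+B(L-z)$ on $(0,L)$. Let $\psi_L$ be its positive eigenfunction, normalized by $\int\psi_L^2=1$. Rescaling by $c=(2/V_*)^{1/3}$ and using \eqref{AB} gives $\cE(cL)=(4V_*)^{2/3}(\mu(L)+\beta L)$. Therefore
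\begin{equation}\label{energy}
\Lambda=\inf_{L>0}\cE(L),\qquad
\cE(L)=BL+\int_0^L\big(4\psi_L'(z)^2+2V_*z\,\psi_L(z)^2\big)\,dz .
\end{equation}
As $L\to\infty$, $\mu(L)$ decreases to the first Dirichlet eigenvalue on the half-line. That eigenvalue is $a_*$, with eigenfunction $\Ai(z-a_*)$. Also $\mu(L)\ge\pi^2/L^2$. So the infimum in \eqref{const} equals $a_*$ when $\beta=0$, and exceeds $a_*$ when $\beta>0$. This proves the assertions about $\Lambda$ in Theorem \ref{T1}.

\begin{lemma}\label{Ldense}
Every estimator has the same maximal MSE over $\cF_\vs^\circ$ as over $\cF_\vs$.
\end{lemma}

\pf{Proof}
Let $F\in\cF_\vs$. Choose $\alpha_i\in C_c^\infty(0,1)$ with $|\alpha_i|\le\vs$ and $\alpha_i\to\alpha$ almost everywhere. Let $F_i$ have slope $\alpha_i$ and the same values $Q(1/2)$ and $q(1/2)$ as $F$. Then $\ell_i\to\ell$ and $Q_i\to Q$ locally uniformly. Since $|\ell_i|\le|\ell(1/2)|+\vs|s|$, we have $H(F_i)\to H(F)$. Moreover $f_i=1/q_i(F_i)\to f$ on $Q((0,1))$, so $F_i\to F$ in total variation by Scheff\'e's lemma. Hence, for every $M>0$,
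\[
\E_F\min\{(T_n-H(F))^2,M\}=\lim_{i\to\infty}\E_{F_i}\min\{(T_n-H(F_i))^2,M\}.
\]
The right side is at most the maximal MSE over $\cF_\vs^\circ$. Let $M\to\infty$.\qed

\paragraph{The variance functional.}
Let $\Gamma(t,u):=\min(t,u)-tu$. On $(0,1)^2$ we have $0<\Gamma(t,u)\le u(1-u)\le b(u)$, and $\int\Gamma(t,u)\,\nu(du)=b(t)$. Put $k_F(t):=\int\Gamma(t,u)\alpha(u)\,\nu(du)$. The representation
\[
\ell(U)-H(F)=-\int(\mathbf 1\{U\le t\}-t)\,\alpha(t)\,\nu(dt)
\]
yields
\begin{equation}\label{cov}
\Cov(\mathbf 1\{U\le t\},\ell(U))=-k_F(t),\qquad
V(F)=\iint\Gamma(t,u)\alpha(t)\alpha(u)\,\nu(dt)\nu(du).
\end{equation}
Call a sequence $F_n\in\cF_\vs$, with slopes $\alpha_n$, \emph{extremal} if $\int(\vs-\alpha_n)b\,d\nu\to0$. Along an extremal sequence,
\begin{equation}\label{extr}
k_{F_n}\to\vs b\ \text{ uniformly},\qquad \ell_n'\to\vs s'\ \text{ in }L^1_{\rm loc}(0,1).
\end{equation}
We denote by $F^-$ the law of $-X$. Its slope is $-\alpha(1-t)$.

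\begin{lemma}\label{LV}
{\rm(a)} The maximum of $V$ over $\cF_\vs$ is $V_*$.

\noindent{\rm(b)} If $F_n\in\cF_\vs$ and $V(F_n)\to V_*$, then $(F_n)$ or $(F_n^-)$ has an extremal subsequence.

\noindent{\rm(c)} If $(F_n)$ is extremal and $\chi\in C_c(0,1)$ takes values in $[0,1]$, then
\[
V_*-V(F_n)\ge(1-o(1))\,2\vs\int\chi\,(\vs-\alpha_n)\,b\,d\nu .
\]
\end{lemma}

\pf{Proof}
By \eqref{cov} and the symmetry of $\Gamma$,
\begin{equation}\label{gap}
V_*-V(F)=\iint\Gamma(t,u)(\vs-\alpha(t))(\vs+\alpha(u))\,\nu(dt)\nu(du)=\int(\vs-\alpha)(\vs b+k_F)\,d\nu .
\end{equation}
This is nonnegative and vanishes for $\alpha\equiv\vs$, which proves (a).

For (b), pass to a subsequence along which $\alpha_n\to\alpha$ weak-$*$ in $L^\infty(\nu)$. The products $(\vs-\alpha_n(t))(\vs+\alpha_n(u))$ then converge weak-$*$ in $L^\infty(\nu\otimes\nu)$, as is seen by testing against product functions. Since $\Gamma\in L^1(\nu\otimes\nu)$, the double integral in \eqref{gap} vanishes at $\alpha$. As $\Gamma>0$, either $\alpha=\vs$ almost everywhere or $\alpha=-\vs$ almost everywhere. Testing against $b\in L^1(\nu)$ gives (b).

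For (c), the last integrand in \eqref{gap} is nonnegative, so inserting the factor $\chi$ can only decrease the integral. Now use \eqref{extr} and the fact that $b$ is bounded below on the support of $\chi$.\qed

\subsection{The spacings estimators}

Write $X_i=Q(U_i)$ with $U_i$ independent and uniform. Put $r_0:=0$, $r_{k+1}:=n+1$, $U_{0;n}:=0$ and $U_{n+1;n}:=1$, so that $m_0=m_k=1$. Let $I_j:=[U_{r_j;n},U_{r_{j+1};n})$, and let $S_j$ be its length. The vector $(S_0,\dots,S_k)$ is Dirichlet with parameters $(m_0,\dots,m_k)$. Hence
\[
Z_j:=\log S_j-\Psi(m_j)+\Psi(n+1)
\]
is centered. Let $\mathscr G:=\sigma(U_{r_1;n},\dots,U_{r_k;n})$. Given $\mathscr G$, the $m_j-1$ points interior to $I_j$ are distributed as an ordered uniform sample from $I_j$, independently for different $j$.

For $1\le j<k$, let $\Delta_j:=s(U_{r_{j+1};n})-s(U_{r_j;n})$ and $d_j:=\min(r_j,n+1-r_{j+1})$. By construction, the $d_j$ are perfect squares, each occurring at most twice. Moreover $m_j\le6\sqrt{d_j}$ and $k\le2\sqrt n$.

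The variables $i\log(U_{i+1;n}/U_{i;n})$ and $(n-i)\log\{(1-U_{i;n})/(1-U_{i+1;n})\}$ are standard exponential. Minkowski's inequality therefore gives $\|\Delta_j\|_4\le Cm_j/d_j\le Cd_j^{-1/2}$, and so
\begin{equation}\label{Delta}
\sum_{j=1}^{k-1}\|\Delta_j\|_2+\sum_{j=1}^{k-1}m_j\|\Delta_j\|_4^2\le C\log n .
\end{equation}

Let $\bar\ell_j$ be the average of $\ell$ over $I_j$. The oscillation of $\ell$ on $I_j$ is at most $\vs\Delta_j$, and $X_{r_{j+1};n}-X_{r_j;n}=\int_{I_j}e^\ell$. By Jensen's inequality and Hoeffding's lemma,
\begin{equation}\label{Y}
Y_j=\bar\ell_j+Z_j+D_j,\qquad 0\le D_j\le\vs^2\Delta_j^2/8\qquad(1\le j<k).
\end{equation}

We shall use the bounds $1/x\le\Psi'(x)\le1/x+1/x^2$. They imply that, for a Dirichlet vector $(P_1,\dots,P_p)$ with parameters $e_1,\dots,e_p$ of sum $M$,
\begin{equation}\label{dir}
\Var\Big(\sum_{j=1}^pe_j\log P_j\Big)=\sum_{j=1}^pe_j^2\Psi'(e_j)-M^2\Psi'(M)\le p .
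\end{equation}

\pf{Proof of Theorem \ref{T2}}
Write $H=H(F)$ and
\[
\mathbb L:=\sum_{i=1}^n(\ell(U_i)-H),\qquad N:=\sum_{j=0}^km_jZ_j .
\]
Conditioning on $\mathscr G$, we obtain
\[
\E(\mathbb L\mid\mathscr G)=\sum_{j=1}^{k-1}m_j(\bar\ell_j-H)+\sum_{j=1}^{k-1}\big(\ell(U_{r_j;n})-\bar\ell_j\big)+\big(\ell(U_{n;n})-H\big)
\]
and $\Var(\mathbb L\mid\mathscr G)\le\vs^2\sum_{j=1}^{k-1}m_j\Delta_j^2$. The second sum in the display is $O_2(\log n)$ by \eqref{Delta}. So is the last term, because $|\ell-H|\le\vs|s|+C$. Since $Z_0$ and $Z_k$ are $O_2(1)$, it follows from \eqref{Delta} and \eqref{Y} that
\begin{equation}\label{exp}
(n-1)(\widehat H_n-H)=\mathbb L+N+O_2(\log n).
\end{equation}
Both $\mathbb L$ and $N$ are centered, which proves the bound on the bias. Furthermore $\E\mathbb L^2=nV(F)\le nV_*$, and $\E N^2\le k+1\le C\sqrt n$ by \eqref{dir}.

It remains to bound $\E(\mathbb LN)$, for which the Cauchy--Schwarz inequality is not sufficient. A set $R\subset\{1,\dots,n\}$ of ranks cuts $(0,1)$ into intervals at the points $U_{r;n}$, $r\in R$. Let $N_R$ be the sum over these intervals of $(\text{rank difference})\times\log(\text{length})$, minus its mean. Then $N=N_R$ for $R=\{r_1,\dots,r_k\}$.

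Fix a rank $i$. The difference $N_{R\cup\{i\}}-N_R$ is either zero or the centered version of $m'\log P+m''\log(1-P)$, where $P$ has a Beta$(m',m'')$ law. Its variance is at most $2$ by \eqref{dir}. Next, the spacings to the left of $U_{i;n}$ divided by $U_{i;n}$, and those to the right divided by $1-U_{i;n}$, are independent of $U_{i;n}$. Hence $\E(N_{R\cup\{i\}}\mid U_{i;n})=N_{\{i\}}$, and this too has variance at most $2$. Consequently
\[
\Cov\big(N,\ell(U_{i;n})\big)^2\le8\Var\ell(U_{i;n})\le8\vs^2\Var s(U_{i;n})=8\vs^2\{\Psi'(i)+\Psi'(n+1-i)\}.
\]
Taking square roots and summing over $i$ gives $|\E(\mathbb LN)|\le C\sqrt n$.

Squaring \eqref{exp}, we conclude that
\[
(n-1)^2\,\E(\widehat H_n-H)^2=nV(F)+O(\sqrt n\log n).
\]
The last assertion of the theorem follows from Lemma \ref{LV}(a).\qed

\begin{lemma}\label{Lx}
Fix $0\le w\in C_c^\infty(0,1)$. For large $n$, uniformly over $\cF_\vs$,
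\[
\widehat x_w-x_w(F)=\frac1n\sum_{i=1}^n\xi_{w,F}(U_i)+O_2(n^{-3/4}\log n),
\]
where
\[
\xi_{w,F}(v):=\int_0^1(w''-w'\ell')(u)\,(\mathbf 1\{v\le u\}-u)\,du
\]
is centered and uniformly bounded. Along an extremal sequence,
\begin{equation}\label{covlim}
\Cov\big(\xi_{w,F_n}(U),\ell_n(U)\big)\longrightarrow\vs\int w\gamma\,d\nu .
\end{equation}
\end{lemma}

\pf{Proof}
Take $n$ so large that $w$ is supported in $(t_1,t_k)$. Put $c_j:=w(t_{j+1})-w(t_j)$ for $0\le j\le k$, where $t_0=0$ and $t_{k+1}=1$. Then $c_0=c_k=0$, $\sum c_j=0$ and $|c_j|\le Cm_j/n$. By \eqref{Delta} and \eqref{Y},
\begin{equation}\label{x0}
\widehat x_w-x_w(F)=\int w\ell'\,du+\sum_{j=1}^{k-1}c_j\bar\ell_j+\sum_{j=0}^kc_jZ_j+O_2(n^{-1}\log n).
\end{equation}

Let $\mathbb F_n$ be the empirical distribution function of the $U_i$. Let $\tau$ be the continuous function that is linear on each $I_j$ and satisfies $\tau(U_{r_j;n})=t_j$. For $u\in I_j$, put $v=(u-U_{r_j;n})/S_j$. Then $(n+1)\tau(u)=r_j+m_jv$, while $n\mathbb F_n(u)-r_j$ is binomial $(m_j-1,v)$ given $\mathscr G$. Since $m_j\le C\sqrt n$, this gives the first of the bounds
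\begin{equation}\label{tau}
\E\big\{(\tau(u)-\mathbb F_n(u))^2\mid\mathscr G\big\}\le Cn^{-3/2},\qquad
\|\mathbb F_n(u)-u\|_4^2\le Cn^{-1}\sqrt{u(1-u)} .
\end{equation}
The second follows from the formula for the fourth binomial moment.

\emph{The first sum in \eqref{x0}.} The derivative $\tau'$ is constant on $I_j$, and $\ell-\bar\ell_j$ has integral zero there. Hence
\[
\Big|\int_{I_j}\ell\,d(w\circ\tau)-c_j\bar\ell_j\Big|
=\Big|\int_{I_j}(\ell-\bar\ell_j)\big(w'(\tau)-w'(t_j)\big)\tau'\,du\Big|
\le C\Delta_j\frac{m_j^2}{n^2}\le\frac{C\Delta_j}n .
\]
Summing over $j$ and integrating by parts, we get
\[
\sum_{j=1}^{k-1} c_j\bar\ell_j=-\int w(\tau)\ell'\,du+O_2(n^{-1}\log n).
\]
Both $w(\tau(u))$ and $w(\mathbb F_n(u))$ vanish outside the $\mathscr G$-measurable event $\{U_{1;n}\le u\le U_{n;n}\}$. So \eqref{tau} gives
\[
\|w(\tau(u))-w(\mathbb F_n(u))\|_2\le Cn^{-3/4}\min\{1,nu,n(1-u)\}^{1/2}.
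\]
The integral of this bound against $|\ell'(u)|\,du\le\vs\,\nu(du)$ is $O(n^{-3/4}\log n)$. We now expand $w(\mathbb F_n(u))$ about $u$, and control the remainder by the second bound in \eqref{tau}. The result is
\begin{equation}\label{x1}
\sum_{j=1}^{k-1}c_j\bar\ell_j=-\int w\ell'\,du-\int w'\ell'\,(\mathbb F_n(u)-u)\,du+O_2(n^{-3/4}\log n).
\end{equation}

\emph{The second sum in \eqref{x0}.} Let $W$ be a Gamma$(n+1)$ variable independent of the sample. The variables $W_j:=WS_j$ are independent, with Gamma$(m_j)$ laws. Since $\sum c_j=0$, we have $\sum c_jZ_j=\sum c_j(\log W_j-\Psi(m_j))$.

The variables $\log W_j-\Psi(m_j)-(W_j/m_j-1)$ are independent and centered, with variances $\Psi'(m_j)-1/m_j\le m_j^{-2}$. As $\sum c_j^2/m_j^2\le Cn^{-3/2}$,
\[
\sum_jc_jZ_j=\sum_j\frac{c_jW_j}{m_j}+O_2(n^{-3/4})=\frac W{n+1}\int_0^1w'(\tau(u))\,du+O_2(n^{-3/4}).
\]
By \eqref{tau} and $\int w'=0$, the last integral equals $\int w''\,(\mathbb F_n(u)-u)\,du+O_2(n^{-3/4})$. In particular it is $O_2(n^{-1/2})$. It is independent of $W/(n+1)=1+O_2(n^{-1/2})$, and therefore
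\[
\sum_jc_jZ_j=\int w''\,(\mathbb F_n(u)-u)\,du+O_2(n^{-3/4}).
\]
Together with \eqref{x0} and \eqref{x1}, this proves the expansion.

Finally, by \eqref{cov} and \eqref{extr}, the covariance in \eqref{covlim} equals
\[
\int(w'\ell_n'-w'')k_{F_n}\,du\longrightarrow\vs\int(\vs w's'-w'')\,b\,du=-\vs\int w\,\{\vs(bs')'+b''\}\,du .
\]
Direct differentiation gives $b''=-s'$ and $(bs')'=-\rho s'$. Since $s'\,du=d\nu$, the limit is $\vs\int w\gamma\,d\nu$.\qed

\subsection{The upper bound}

\pf{Proof of Lemma \ref{LG}}
If $\psi>0$ and $g=2\psi'/\psi$, then $g^2+2g'=4\psi''/\psi$. Fix $\epsilon>0$ with $2(A+B)\epsilon\le\delta$.

Suppose first that $B=0$. The function $\psi(z):=\Ai((A/4)^{1/3}z-a_*)$ is positive for $z>0$, and it solves $4\psi''=(Az-\Lambda)\psi$. Thus $g(z):=2(\psi'/\psi)(z+\epsilon)$ is smooth on $(-\epsilon,\infty)$ and satisfies $g^2+2g'=A(z+\epsilon)-\Lambda$. By the standard asymptotics of $\Ai$, we have $g(z)=O(\sqrt z)$ as $z\to\infty$.

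Let $\omega$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge\Lambda/A$, put $G(z):=\omega(z/R)g(z)$. Then, uniformly in $z\ge0$,
\[
G^2+2G'\le\omega(z/R)\{A(z+\epsilon)-\Lambda\}+O(R^{-1/2})\le A(z+\epsilon)-\Lambda+O(R^{-1/2}).
\]
Take $R$ large, and cut $G$ off smoothly inside $(-\epsilon,0)$. This gives \eqref{ric}.

Suppose now that $B>0$. Given $L_0\ge0$, put $L=L_0+2\epsilon$. Let $g$ be a smooth function on $\R$ that equals $2(\psi_L'/\psi_L)(\cdot+\epsilon)$ on $[0,L_0+\epsilon/2]$. If $z_1,z_2\ge0$ and $|z_1+z_2-L_0|<\epsilon/2$, then
\begin{equation}\label{local}
(g^2+2g')(z_1)=A(z_1+\epsilon)+B(L_0+\epsilon-z_1)-\cE(L)\le Az_1+Bz_2-\Lambda+\delta .
\end{equation}
If instead $z_1,z_2\ge0$ and $z_1+z_2>\Lambda/B$, then the right side of \eqref{local} is positive, because $A>B$. In that region the function $g=0$ obeys the same bound.

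Cover $[0,\infty)$ by $(\Lambda/B,\infty)$ and finitely many intervals $(L_0-\epsilon/2,L_0+\epsilon/2)$. Let $(g_i)$ be the corresponding functions, and let $(\omega_i)$ be a smooth partition of unity subordinate to this cover. Define
\[
G(z_1,z_2):=\sum_i\omega_i(z_1+z_2)\,g_i(z_1).
\]
The operator $\partial_1-\partial_2$ annihilates $\omega_i(z_1+z_2)$. By convexity of the square, $\cD G\le\sum_i\omega_i\,(g_i^2+2g_i')$ on the quadrant, and \eqref{ric} follows. The function $G$ vanishes when $z_1+z_2$ is large. Multiplying it by a smooth cutoff equal to $1$ on a large disc makes its support compact, and does not change $\cD G$ on the quadrant.\qed

\pf{Proof of Theorem \ref{T4}}
Put
\[
z=z(F):=n^{1/3}\big(x_{w_1}(F),x_{w_2}(F)\big),\qquad \xi_F:=(\xi_{w_1,F},\xi_{w_2,F}),\qquad \zeta:=n^{-2/3}\sum_{i=1}^n\xi_F(U_i).
\]
We have $\|\zeta\|_4\le Cn^{-1/6}$, and $\widehat z=z+\zeta+O_2(n^{-5/12}\log n)$ by Lemma \ref{Lx}. The derivatives of $G$ are bounded, so
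\[
G(\widehat z)=G(z)+\nabla G(z)\cdot\zeta+O_2(n^{-1/3}).
\]
By \eqref{exp}, the error $\widehat H_n-H$ equals $\mathbb L/n+O_2(n^{-3/4})$ and has mean $O(n^{-1}\log n)$. Let $\sigma_F:=\Cov(\xi_F(U),\ell(U))$, which is uniformly bounded. Then
\begin{equation}\label{cross}
\begin{split}
n^{2/3}\,\E\{(\widehat H_n-H)G(\widehat z)\}&=\nabla G(z)\cdot\sigma_F+O(n^{-1/6}),\\
\E\,G(\widehat z)^2&=G(z)^2+O(n^{-1/6}).
\end{split}
\end{equation}
The ranks $r_j$ are symmetric, so $\widehat H_n$ and $\widetilde H_{n,\delta}$ are unchanged when the sample is reflected. Hence \eqref{cross} also holds for $\widehat z^{\,-}$, with $F^-$ in place of $F$ on the right side.

Define
\[
K_n(F):=n^{4/3}\big\{\E_F(\widetilde H_{n,\delta}-H(F))^2-V_*/n\big\}.
\]
By Theorem \ref{T2}, \eqref{cross} and the boundedness of $G$,
\begin{equation}\label{crude}
K_n(F)\le C-n^{1/3}(V_*-V(F)).
\end{equation}

Suppose that the theorem is false. Then, along a subsequence, there are $F_n\in\cF_\vs$ with $\liminf K_n(F_n)>-\Lambda+2\delta$. By \eqref{crude}, the sequence $n^{1/3}(V_*-V(F_n))$ is bounded. By Lemma \ref{LV}(b) and the invariance under reflection, we may assume that $(F_n)$ is extremal.

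Then $x_{w_1}(F_n^-)\to2\vs\int w_1\,d\nu>0$. Since $G$ has compact support, Lemma \ref{Lx} and Chebyshev's inequality give $\mathbb P(G(\widehat z^{\,-})\ne0)=O(1/n)$. The term $n^{-2/3}G(\widehat z^{\,-})$ is thus $O_2(n^{-7/6})$, and it changes the MSE by only $O(n^{-5/3})$.

By \eqref{covlim} and the normalization of $w_1$ and $w_2$, we have $\sigma_{F_n}\to(1,-1)$. Theorem \ref{T2} and \eqref{cross} now yield, with $z=z(F_n)$,
\[
K_n(F_n)=\cD G(z)-n^{1/3}(V_*-V(F_n))+o(1).
\]
Apply Lemma \ref{LV}(c) with $\chi=\chi_1+\chi_2$. Since $n^{1/3}(V_*-V(F_n))$ is bounded, we get
\[
n^{1/3}(V_*-V(F_n))\ge A_0z_1+B_0z_2-o(1)\ge(1-\kappa)(Az_1+Bz_2)-o(1).
\]
As $z_1,z_2\ge0$, inequality \eqref{ric} and the choice of $\kappa$ give
\[
K_n(F_n)\le\kappa\sup|\cD G|+(1-\kappa)(\delta-\Lambda)+o(1)\le-\Lambda+2\delta+o(1).
\]
This is a contradiction.\qed

\subsection{The lower bounds}

Fix $L,\delta>0$ and put $\eta:=n^{-1/3}$. Let $F$ be the law with $Q(1/2)=\ell(1/2)=0$ and slope
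\[
\alpha=\vs\{1-\eta(L\gamma_-+\delta)\}.
\]
For large $n$ we have $0<\alpha<\vs$. Let $\Phi(\theta):=\log\int_0^1e^{\theta\ell}$, and let $F_\theta$ have density $f^{1-\theta}e^{-\Phi(\theta)}$. These laws form an exponential family. Write $I(\theta)$ for its Fisher information and $H(\theta):=H(F_\theta)$.

\begin{lemma}\label{Lpath}
For large $n$, we have $F_\theta\in\cF_\vs$ for all $\theta\in[0,\eta L]$. Uniformly over this interval,
\[
I(\theta)=V_0+O(\eta^2),\qquad H'(\theta)=(1-\theta)V_0+O(\eta^2),
\]
where $V_0:=V_*-\eta(BL+2V_*\delta)$.
\end{lemma}

\pf{Proof}
Let $\Phi_t^-$ and $\Phi_t^+$ be the cumulant generating functions of $\ell(U)$ given $U<t$ and given $U>t$. For $0<t\le1$ and $0<v<1$,
\[
|\ell(tv)-\ell(t/2)|\le\vs\,|s(tv)-s(t/2)|\le\vs\log\frac4{v(1-v)},
\]
and the symmetric bound holds on $(t,1)$. After subtraction of a constant, $\ell(U)$ thus has a bounded absolute exponential moment of order $1/(2\vs)$, both unconditionally and under each of these conditional laws. It follows that the derivatives of orders two to four of $\Phi$ and $\Phi_t^\pm$ are bounded on $|\theta|\le1/(4\vs)$, uniformly in $t$ and $n$.

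Under $F_\theta$, the point $Q(t)$ is the quantile of level $u(t):=e^{-\Phi(\theta)}\int_0^te^{\theta\ell}$. We have
\[
u(t)=te^{\Phi_t^-(\theta)-\Phi(\theta)},\qquad 1-u(t)=(1-t)e^{\Phi_t^+(\theta)-\Phi(\theta)},\qquad u'(t)=e^{\theta\ell(t)-\Phi(\theta)} .
\]
The logarithm of the quantile density of $F_\theta$ at $u(t)$ is $(1-\theta)\ell(t)+\Phi(\theta)$. The slope of $F_\theta$ is therefore
\begin{align*}
\alpha_\theta(u(t))&=(1-\theta)\,\alpha(t)\exp\{\Phi_t^-(\theta)+\Phi_t^+(\theta)-\Phi(\theta)-\theta\ell(t)\}\\
&=\alpha(t)\exp\{-\theta\gamma_F(t)+O(\theta^2)\},
\end{align*}
uniformly in $t\in(0,1)$, where
\begin{align*}
\gamma_F(t)&:=1+\ell(t)+H(F)-\E(\ell(U)\mid U<t)-\E(\ell(U)\mid U>t)\\
&\phantom{:}=1+\frac{1-t}t\int_0^t\frac{\alpha(v)}{1-v}\,dv-\frac t{1-t}\int_t^1\frac{\alpha(v)}v\,dv .
\end{align*}
To obtain the second line, write $H(F)$ as the weighted average of the two conditional means and integrate by parts.

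If $\alpha$ is replaced by the constant $\vs$, the last expression becomes $\gamma(t)$. Each of its two integral terms is linear in $\alpha$ and bounded in absolute value by $\sup|\alpha|$. Hence $\gamma_F=\gamma+O(\eta)$ uniformly. For $\theta=\eta z$ with $0\le z\le L$, we obtain
\[
\alpha_\theta(u(t))=\vs\big[1-\eta\{\delta+z\gamma_+(t)+(L-z)\gamma_-(t)\}+O(\eta^2)\big].
\]
For large $n$ this lies in $(0,\vs)$ for all $t$ and $z$. Thus $F_\theta\in\cF_\vs$.

Next, $I(\theta)=\Phi''(\theta)$ and $H(\theta)=(1-\theta)\Phi'(\theta)+\Phi(\theta)$, so that $H'(\theta)=(1-\theta)\Phi''(\theta)$. By \eqref{cov},
\[
\Phi''(0)=V(F)=V_*-2\vs^2\eta\int(L\gamma_-+\delta)\,b\,d\nu+O(\eta^2)=V_0+O(\eta^2).
\]
Finally, $|\ell-\vs s|\le C\eta|s|$ and $s(U)$ is symmetric, so the third central moment $\Phi'''(0)$ is $O(\eta)$. Taylor's formula gives $\Phi''(\theta)=V_0+O(\eta^2)$ on $[0,\eta L]$.\qed

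\pf{Proof of Theorem \ref{T1}}
We use the van Trees inequality [\citet{GL95}] in the following form. Let $\theta$ range over a compact interval interior to the parameter set of an exponential family. Let $p$ be an absolutely continuous prior density that vanishes at both endpoints, and let $H(\theta)$ be continuously differentiable. Then every estimator satisfies
\[
\int\E_\theta(T_n-H(\theta))^2p(\theta)\,d\theta\ge\frac{(\int H'p)^2}{n\int Ip+\int p'^2/p}.
\]
Take the family of Lemma \ref{Lpath} and $p(\theta):=\eta^{-1}\psi_L(\theta/\eta)^2$. Since $\eta^{-2}=n\eta$, we have $\int p'^2/p=4n\eta\int\psi_L'^2$. Hence, with remainders that do not depend on $T_n$,
\begin{align*}
n\,\mathscr R(T_n)&\ge\frac{V_0^2\,(1-\eta\int z\psi_L^2)^2+O(\eta^2)}{V_0+4\eta\int\psi_L'^2+O(\eta^2)}\\
&=V_0-\eta\int_0^L\big(4\psi_L'^2+2V_*z\psi_L^2\big)\,dz+O(\eta^2)\\
&=V_*-\eta\{\cE(L)+2V_*\delta\}+O(\eta^2).
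\end{align*}
The last step uses \eqref{energy}. Since $L$ and $\delta$ are arbitrary,
\[
\liminf_{n\to\infty}n^{4/3}\Big(\inf_{T_n}\mathscr R(T_n)-\frac{V_*}n\Big)\ge-\Lambda .
\]
Theorem \ref{T4}, with $\delta\downarrow0$, gives the matching bound on the upper limit. The assertions about $\Lambda$ were proved after \eqref{energy}, and the assertion about intermediate classes follows from Lemma \ref{Ldense}.\qed

\pf{Proof of Theorem \ref{T3}}
We may assume that $\mathscr R(T_n)<\infty$. Along the exponential family of Lemma \ref{Lpath}, the bias $e_n(\theta):=\E_\theta T_n-H(\theta)$ is continuous on $[0,\eta L]$ and differentiable in the interior. By hypothesis it is uniformly $o(\eta^2)$. The mean value theorem provides $\theta_n\in(0,\eta L)$ with $e_n'(\theta_n)=o(\eta)$. By the Cram\'er--Rao inequality at $\theta_n$ and \eqref{AB},
\[
n\,\mathscr R(T_n)\ge\frac{\{H'(\theta_n)+e_n'(\theta_n)\}^2}{I(\theta_n)}=(1-2\theta_n)V_0+o(\eta)\ge V_*-\eta(AL+2V_*\delta)+o(\eta).
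\]
Since $L$ and $\delta$ may be taken arbitrarily small, the theorem follows.\qed

\end{document}
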